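# ERROR BOUNDS FOR MATRIX COMPLETION OF GRAPH SIGNALS VIA A SINGLE PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives an elementary proof of the recovery error bound of Giménez-Febrer and Pagès-Zamora for matrix completion with Laplacian regularization. We project onto the column space of the unknown matrix: outside this space, shrinking the singular values cannot increase the error, and inside it, the cost is at most the threshold times the square root of the rank. The bound follows from the Pythagorean theorem, with the same assumption and constants, and without convex analysis or the nonexpansiveness of the shrinkage. Moreover, the argument covers noisy observations, every iterate, and discontinuous thresholding rules. We also show that the rank in the bound must be that of the unknown matrix, as in the original proof, and not that of the estimate, as in the original wording.

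**Index Terms**—matrix completion, graph signals, proximal gradient, singular value shrinkage

## I. INTRODUCTION

In [1], Giménez-Febrer and Pagès-Zamora recover a partially observed matrix of graph signals with the proximal gradient (PG) method. Their main result, [1, Theorem 1], bounds the recovery error in terms of the rank and the smoothness on the graph, under a contraction assumption adapted from [2]. Its proof cites a convergence result to identify the estimate as a fixed point, bounds the bias of the shrinkage in an auxiliary lemma, and twice uses the fact that the shrinkage is nonexpansive. Most of the work lies in this last fact, which is taken from [3, Lemma 1]. There, it is proven by maximizing traces over orthogonal matrices and applying a singular value inequality. It can also be obtained by showing that the shrinkage is the proximal map of the nuclear norm [4] and appealing to the general theory of such maps.

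Another route to bounds of this type starts from the optimality conditions. For instance, in [5] the error of a nuclear norm penalized estimator is bounded by means of the formula for the subdifferential of that norm and its monotonicity. To apply this to the PG, one must also show that its limit minimizes the penalized cost. More general thresholding rules have been analyzed as well. In [6], they are studied by comparing their output with sparse or low-rank points only, and in [7] error bounds are derived for denoising with a nonconvex singular value shrinkage.

In this paper, we prove the bound of [1] directly from the definition of the iteration. The only property of the shrinkage that we use is that it moves each singular value toward zero by no more than the threshold. Hard thresholding has this property too, although it is neither nonexpansive nor the proximal map of a convex function, so these facts are not being reproven in another form. Several ideas are borrowed. The assumption and the way it is applied come from [1], [2]. Splitting the error along the singular subspaces of the target is standard [5], [8], and the above property is part of the definition of entrywise generalized thresholding in [9]. For the usual shrinkage, the inequality in Lemma 1 below is also an easy consequence of [3, Lemma 1]. Our contribution is its direct proof, and the self-contained proof of the theorem that results.

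Section II sets up the problem and the algorithm. Section III contains the proof and an extension. Finally, Section IV gives two exact examples, which show that the bound is attained and settle which rank must appear in it.

## II. MATRIX COMPLETION FOR GRAPH SIGNALS

Let $\boldsymbol{L}$ be the Laplacian of an undirected weighted graph with $N$ vertices, and let the columns of the unknown matrix $\boldsymbol{Y}\in\mathbb{R}^{N\times L}$ be signals on this graph. For a set of positions $\Omega$, we write $\boldsymbol{X}^\Omega$ for the matrix that agrees with $\boldsymbol{X}$ on $\Omega$ and is zero elsewhere. The observations are $\boldsymbol{M}=\boldsymbol{Y}^\Omega+\boldsymbol{\Delta}$, where $\boldsymbol{\Delta}$ is noise supported on $\Omega$.

Given $\alpha,\beta\ge0$, the cost considered in [1] is

$$\tfrac12\|\boldsymbol{X}^\Omega-\boldsymbol{M}\|_F^2+\beta\|\boldsymbol{X}\|_*+\alpha\,\mathrm{Tr}(\boldsymbol{X}^T\boldsymbol{L}\boldsymbol{X}),$$

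where $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. From any initial point $\boldsymbol{X}_0$, the PG with step size $t>0$ computes, for $k\ge1$,

$$\boldsymbol{Z}_k=\boldsymbol{X}_{k-1}-t(\boldsymbol{X}_{k-1}^\Omega-\boldsymbol{M}+2\alpha\boldsymbol{L}\boldsymbol{X}_{k-1}),\qquad \boldsymbol{X}_k=S_{t\beta}(\boldsymbol{Z}_k).\tag{1}$$

Here $S_{t\beta}$ is the matrix shrinkage operator (MSO). For a matrix with singular value decomposition (SVD) $\boldsymbol{Z}=\sum_i\sigma_i\boldsymbol{u}_i\boldsymbol{v}_i^T$, it is defined by

$$S_{t\beta}(\boldsymbol{Z})=\boldsymbol{Z}-\boldsymbol{R},\qquad \boldsymbol{R}=\sum_i b_i\boldsymbol{u}_i\boldsymbol{v}_i^T,\qquad b_i=\min(\sigma_i,t\beta).\tag{2}$$

## III. ERROR ANALYSIS

In this section we bound the recovery error using only (1) and (2). We need the assumption of [1] and one lemma.

**Assumption 1** ([1, Assumption 1])**.** *There is a constant $0\le\gamma<1$ such that every $\boldsymbol{X}\in\mathbb{R}^{N\times L}$ satisfies*

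$$\|(\boldsymbol{I}-2\alpha t\boldsymbol{L})\boldsymbol{X}-t\boldsymbol{X}^\Omega\|_F\le\gamma\|\boldsymbol{X}\|_F.$$

**Lemma 1.** *If $\boldsymbol{Y}$ has rank at most $r$, then every $\boldsymbol{Z}\in\mathbb{R}^{N\times L}$ satisfies*

$$\|S_{t\beta}(\boldsymbol{Z})-\boldsymbol{Y}\|_F\le\|\boldsymbol{Z}-\boldsymbol{Y}\|_F+\sqrt r\,t\beta.$$

*Proof.* Let $\boldsymbol{P}$ be the orthogonal projector onto the column space of $\boldsymbol{Y}$, and let $\boldsymbol{P}^\perp=\boldsymbol{I}-\boldsymbol{P}$. The matrices $\boldsymbol{Z}-\boldsymbol{R}-\boldsymbol{Y}$ and $\boldsymbol{Z}-\boldsymbol{P}\boldsymbol{R}-\boldsymbol{Y}$ have the same image under $\boldsymbol{P}$. Their images under $\boldsymbol{P}^\perp$ are $\boldsymbol{P}^\perp(\boldsymbol{Z}-\boldsymbol{R})$ and $\boldsymbol{P}^\perp\boldsymbol{Z}$, and since the $\boldsymbol{v}_i$ are orthonormal,

$$\|\boldsymbol{P}^\perp(\boldsymbol{Z}-\boldsymbol{R})\|_F^2=\sum_i(\sigma_i-b_i)^2\|\boldsymbol{P}^\perp\boldsymbol{u}_i\|_2^2\le\sum_i\sigma_i^2\|\boldsymbol{P}^\perp\boldsymbol{u}_i\|_2^2=\|\boldsymbol{P}^\perp\boldsymbol{Z}\|_F^2.$$

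Hence, by the Pythagorean theorem and the triangle inequality,

$$\|\boldsymbol{Z}-\boldsymbol{R}-\boldsymbol{Y}\|_F\le\|\boldsymbol{Z}-\boldsymbol{P}\boldsymbol{R}-\boldsymbol{Y}\|_F\le\|\boldsymbol{Z}-\boldsymbol{Y}\|_F+\|\boldsymbol{P}\boldsymbol{R}\|_F.$$

Finally, since the $\boldsymbol{u}_i$ are also orthonormal,

$$\|\boldsymbol{P}\boldsymbol{R}\|_F^2=\sum_i b_i^2\|\boldsymbol{P}\boldsymbol{u}_i\|_2^2\le(t\beta)^2\,\mathrm{Tr}(\boldsymbol{P})\le r(t\beta)^2.\qquad\square$$

We can now prove the main theorem of [1]:

**Theorem 1.** *Let $\boldsymbol{Y}$ have rank at most $r$, and let $\hat{\boldsymbol{Y}}$ be the limit of the iteration (1) with noiseless observations $\boldsymbol{M}=\boldsymbol{Y}^\Omega$. Under Assumption 1,*

$$\|\hat{\boldsymbol{Y}}-\boldsymbol{Y}\|_F\le\frac{\sqrt r\,t\beta+2\alpha t\|\boldsymbol{L}\boldsymbol{Y}\|_F}{1-\gamma}.\tag{3}$$

*Proof.* Write $\boldsymbol{E}_k=\boldsymbol{X}_k-\boldsymbol{Y}$. By (1),

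$$\boldsymbol{Z}_k-\boldsymbol{Y}=(\boldsymbol{I}-2\alpha t\boldsymbol{L})\boldsymbol{E}_{k-1}-t\boldsymbol{E}_{k-1}^\Omega-2\alpha t\boldsymbol{L}\boldsymbol{Y}.\tag{4}$$

Thus, Lemma 1 and Assumption 1 give

$$\|\boldsymbol{E}_k\|_F\le\gamma\|\boldsymbol{E}_{k-1}\|_F+2\alpha t\|\boldsymbol{L}\boldsymbol{Y}\|_F+\sqrt r\,t\beta.$$

Letting $k\to\infty$ and rearranging yields (3). $\square$

Theorem 1 applies to every fixed point of (1), since a fixed point is the limit of a constant sequence of iterates.

The meaning of $r$ requires a comment. The statement in [1] calls $\hat{\boldsymbol{Y}}$ the "rank $r$ estimate", but the factor $\sqrt r$ enters its proof when [1, Lemma 2] is applied to $\boldsymbol{Y}$. The rank used there is therefore the rank of $\boldsymbol{Y}$, as in Theorem 1. Theorem 1 also gives (3) with $r=\mathrm{rank}(\hat{\boldsymbol{Y}})$ whenever $\mathrm{rank}(\hat{\boldsymbol{Y}})\ge\mathrm{rank}(\boldsymbol{Y})$. Without this condition that version is false, as Section IV shows.

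The proof of Lemma 1 uses nothing about the $b_i$ except that

$$0\le b_i\le\min(\sigma_i,t\beta).\tag{5}$$

For instance, (5) holds for hard thresholding, where $b_i=\sigma_i$ if $\sigma_i\le t\beta$ and $b_i=0$ otherwise. This leads to the following extension, which does not require the iterates to converge:

**Theorem 2.** *Let $\boldsymbol{Y}$ have rank at most $r$, let $\boldsymbol{M}=\boldsymbol{Y}^\Omega+\boldsymbol{\Delta}$, and let Assumption 1 hold. Suppose that at each step of (1) the $b_i$ in (2) are any numbers satisfying (5). Then, for all $k\ge1$,*

$$\|\boldsymbol{X}_k-\boldsymbol{Y}\|_F\le\gamma^k\|\boldsymbol{X}_0-\boldsymbol{Y}\|_F+\frac{1-\gamma^k}{1-\gamma}\left(\sqrt r\,t\beta+t\|\boldsymbol{\Delta}-2\alpha\boldsymbol{L}\boldsymbol{Y}\|_F\right).$$

*Proof.* The noise adds $t\boldsymbol{\Delta}$ to the right-hand side of (4). Since Lemma 1 holds under (5), we obtain

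$$\|\boldsymbol{E}_k\|_F\le\gamma\|\boldsymbol{E}_{k-1}\|_F+t\|\boldsymbol{\Delta}-2\alpha\boldsymbol{L}\boldsymbol{Y}\|_F+\sqrt r\,t\beta,$$

and the claim follows by induction on $k$. $\square$

The first term in Theorem 2 accounts for the benefit of an initial point close to $\boldsymbol{Y}$, which is what the graph-based initialization of [1] aims to provide. The second term collects the effects of the shrinkage, the noise and the lack of smoothness on the graph.

## IV. NUMERICAL EXAMPLES

We conclude with two noiseless examples that can be checked by hand. Neither is needed for the proofs above.

The first example attains (3). Let all the entries be observed, and let $\boldsymbol{Y}$ satisfy $\boldsymbol{L}\boldsymbol{Y}=\boldsymbol{0}$ and have SVD $\sum_{i=1}^r\sigma_i\boldsymbol{u}_i\boldsymbol{v}_i^T$ with every $\sigma_i>\beta$. If $t(1+2\alpha\lambda_{\max}(\boldsymbol{L}))\le1$, Assumption 1 holds with $\gamma=1-t$. Take $\hat{\boldsymbol{Y}}=\sum_{i=1}^r(\sigma_i-\beta)\boldsymbol{u}_i\boldsymbol{v}_i^T$. Since $\boldsymbol{L}\hat{\boldsymbol{Y}}=\boldsymbol{0}$, the gradient step adds $t\beta$ to each of its $r$ nonzero singular values, and the MSO subtracts it again. Hence, $\hat{\boldsymbol{Y}}$ is a fixed point, and both sides of (3) equal $\sqrt r\,\beta$.

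The second example shows that $r$ cannot be taken to be the rank of the estimate. Fix any $\alpha>0$ and $0<t\le1/7$, and set $\beta=5$. The graph has four vertices and the two edges $\{1,2\}$ and $\{3,4\}$, each of weight $3/(2\alpha)$. Rows 1 and 3 are observed. Consider

$$\boldsymbol{Y}=\begin{bmatrix}11&0\\11&0\\0&5\\0&5\end{bmatrix},\qquad \hat{\boldsymbol{Y}}=\begin{bmatrix}4&0\\3&0\\0&0\\0&0\end{bmatrix},\qquad \boldsymbol{Z}=\begin{bmatrix}4+4t&0\\3+3t&0\\0&5t\\0&0\end{bmatrix}.$$

The gradient step in (1) maps $\hat{\boldsymbol{Y}}$ to $\boldsymbol{Z}$, whose columns are orthogonal with norms $5+5t$ and $5t$. Therefore $S_{5t}(\boldsymbol{Z})=\hat{\boldsymbol{Y}}$, so $\hat{\boldsymbol{Y}}$ is a fixed point of rank one. Its error is $\sqrt{163}\approx12.77$.

In each column, the operator in Assumption 1 acts on the two entries of each edge as $\boldsymbol{I}-t\boldsymbol{H}$, where

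$$\boldsymbol{H}=\begin{bmatrix}4&-3\\-3&3\end{bmatrix}$$

has eigenvalues $(7\pm\sqrt{37})/2$. Thus, the assumption holds with $\gamma=1-t(7-\sqrt{37})/2$. Since $\boldsymbol{L}\boldsymbol{Y}=\boldsymbol{0}$, the right-hand side of (3) is $10\sqrt r/(7-\sqrt{37})$. For $r=\mathrm{rank}(\hat{\boldsymbol{Y}})=1$ this is about $10.90$, which is less than the error. For $r=\mathrm{rank}(\boldsymbol{Y})=2$ it is about $15.42$, in agreement with Theorem 1.
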